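\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assPT}{Assumption PT}
\newtheorem*{assSG}{Assumption SG}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cv}{\mathrm{cv}}

\title{When Does the Third Difference Buy Inference?\\ A Sharp Threshold under Separable Gaussian Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triple Differences (DDD) designs are usually defended on identification grounds. We show that the third dimension also determines what inference is possible. Consider $S$ states, $Q$ population categories, $T$ periods and one treated cell. Shocks are Gaussian, and their covariance is the Kronecker product of three unknown, unrestricted matrices. A valid confidence interval whose length is uniformly of the order of the infeasible GLS standard error exists if and only if each of $S-1$, $Q-1$ and $T-1$ is smaller than the product of the other two. Under this condition we construct an interval with exact finite-sample coverage. Three states, three categories and three periods suffice. The condition fails in every Difference-in-Differences panel and in every DDD design with two categories, and then the worst-case power of a test cannot exceed its level. When all three dimensions grow at polynomially related rates, we find the exact cost of not knowing the covariance. Under similar dimension conditions, we also give finite-sample valid intervals for event-study parameters with staggered adoption.

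\bigskip
\noindent\textbf{JEL:} C12; C21; C23.\\
\textbf{Keywords:} Triple Differences; Few Treated Clusters; Spatial Correlation; Serial Correlation; Kronecker Covariance; Exact Inference.
\end{abstract}

\section{Introduction}

Policy evaluations with aggregate panels face shocks that are correlated over time, correlated across states, and larger in some states than in others (Bertrand, Duflo and Mullainathan, 2004; Donald and Lang, 2007). With one treated state, these shocks do not average out. Model-based methods therefore restrict one dimension of the data in order to leave the other free. Either states are treated as independent and comparable, or the time series is treated as stationary and weakly dependent. Alvarez, Ferman and W\"uthrich (2025) survey this trade-off.

Triple Differences (DDD) data have a further dimension, such as age bands, industries or crops. Ortiz-Villavicencio and Sant'Anna (2025) show that DDD needs its own econometrics. In particular, pooling comparison cohorts, which is harmless in Difference-in-Differences (DiD), can cause bias in DDD. They keep the cohorts apart and combine them with variance-minimizing weights. Their inference rests on many independent observations. It does not cover a treated cell that is hit by its own shock, correlated with the shocks of other states, other categories and other periods.

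This article asks whether valid inference with the precision of optimal weighting is still possible in that case. We assume that the shocks left after triple differencing are Gaussian and separable. That is, their covariance is a Kronecker product of a state matrix, a category matrix and a period matrix. We place no restriction on these three matrices, and we observe the array once. The benchmark is the infeasible Generalized Least Squares (GLS) estimator that knows all three.

Our main result is a sharp threshold. With $S$ states, $Q$ categories, $T$ periods and one treated cell, put $a=S-1$, $b=Q-1$ and $c=T-1$. Valid inference on the scale of the benchmark is possible if and only if
\begin{equation}\label{eq:D}
a<bc,\qquad b<ac,\qquad c<ab.
\end{equation}
Under \eqref{eq:D}, we construct an interval with exact coverage whose length, divided by the benchmark standard error, has a distribution free of unknown parameters. If \eqref{eq:D} fails, no test has worst-case power above its level, however many benchmark standard errors the effect is. A DiD panel corresponds to $b=1$, where \eqref{eq:D} would require both $a<c$ and $c<a$. So no number of states and periods makes up for the missing third dimension.

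We then quantify the cost of ignorance. Suppose the three dimensions grow at polynomially related rates, and the ratio of the largest to the product of the other two tends to $\gamma<1$. Our exact interval is then asymptotically $(1-\gamma)^{-1/2}$ times as long as the benchmark interval, and its test attains the limiting maximin power. Finally, we allow staggered adoption and heterogeneous effects. Under dimension conditions close to \eqref{eq:D}, we give finite-sample valid intervals for any weighted average of effects.

The main difficulty is circular: estimating any one covariance factor requires removing the correlation described by the other two. We break the circle with a determinant identity on a $2\times2\times2$ corner of the array. It yields three small covariance estimates whose relative errors have a known law. We then enlarge them, one dimension at a time, in a way that preserves this property.

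\textbf{Related literature:} Work on DDD has concentrated on identification and estimation. Besides the paper above, see Olden and M{\o}en (2022), Zhuang (2024), Hsieh (2026) and Liu (2026). With few treated units, Conley and Taber (2011) and Ferman and Pinto (2019) restrict the cross-section, and Chernozhukov, W\"uthrich and Zhu (2021) restrict the time series. Arkhangelsky et al.\ (2021) estimate both unit and time weights, and use homoskedasticity across units for inference with one treated unit. Guo, Toulis and Wang (2026) obtain finite-sample tests for three-way panels that are exchangeable in two dimensions. Most of these methods need neither normality nor separability, so their assumptions and ours are not nested.

The closest technical work concerns the array normal model. Gerard and Hoff (2015), following James and Stein (1961), study covariance estimators that are equivariant under triangular matrices. We use the same group. They establish that their estimator's posterior is proper when the number of independent arrays exceeds the number of cells, whereas we have one array. Derksen, Makam and Walter (2022) determine when the maximum likelihood estimator exists. Franks et al.\ (2021) and He and Cheng (2026) bound its error in large arrays, so the learnability of the factors in large arrays is not our discovery. Hornstein et al.\ (2019) study feasible GLS for a single matrix with sparse precision factors. To our knowledge, the threshold \eqref{eq:D} for inference, the exact intervals up to that threshold, and the limiting maximin power are new.

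\textbf{Organization of the paper:} Section \ref{sec:frame} sets up the model, and Section \ref{sec:practice} draws out the practical lessons. Section \ref{sec:theory} gives the estimators and the formal results. Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{Framework}\label{sec:frame}

We observe a cell-level outcome $Y_{sqt}$ for every state $s\le S$, category $q\le Q$ and period $t\le T$, with $S,Q,T\ge2$. Category $Q$ is eligible for the policy and the others are not. The policy is enabled in a fixed set $\mathcal T$ of state-period pairs. Writing $Y_{sqt}(\infty)$ for the untreated outcome,
\[
Y_{sqt}=Y_{sqt}(\infty)+\tau_{st}\,1\{(s,t)\in\mathcal T,\ q=Q\},
\]
where the effects $\tau_{st}$ are fixed and unrestricted.

\subsection{Assumptions}

\begin{assPT}[DDD parallel trends up to shocks]
$Y_{sqt}(\infty)=\mu_{sq}+\lambda_{st}+\eta_{qt}+\varepsilon_{sqt}$, with $\mu$, $\lambda$ and $\eta$ unrestricted.
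\end{assPT}

Let $\Delta$ map $(x_1,\dots,x_n)$ to $(x_2-x_1,\dots,x_n-x_1)$. The triple differences $Z=(\Delta\otimes\Delta\otimes\Delta)Y$ form an $a\times b\times c$ array that is free of $\mu$, $\lambda$ and $\eta$. We identify arrays with vectors and call the three directions of an array its \emph{modes}.

\begin{assSG}[Separable Gaussian shocks]
$(\Delta\otimes\Delta\otimes\Delta)\varepsilon\sim N(0,\Sigma)$, where $\Sigma=\Sigma_1\otimes\Sigma_2\otimes\Sigma_3$ and $\Sigma_1,\Sigma_2,\Sigma_3$ are unknown positive definite matrices.
\end{assSG}

Assumption SG holds whenever $\varepsilon$ itself is centered Gaussian with a nonsingular separable covariance. It allows unit roots, volatility breaks at the treatment date, strong regional correlation, and a treated state that is far noisier than every control. Shocks that vary along only two modes are absorbed by the fixed effects and may have any distribution. We maintain both assumptions throughout.

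\subsection{Parameters of interest and the benchmark}

Until Section \ref{sec:stag}, there is one treated cell: $\mathcal T=\{(S,T)\}$. Call its effect $\tau$. Then
\begin{equation}\label{eq:model}
Z\sim N(\tau e,\Sigma),
\end{equation}
where $e$ is the indicator of the entry $(a,b,c)$. If $\Sigma$ were known, GLS would estimate $\tau$ with standard error
\[
\sigma(\Sigma)=(e'\Sigma^{-1}e)^{-1/2}.
\]
This estimator is a triple difference with optimal weights on control states, ineligible categories and pre-treatment periods. It can be arbitrarily more precise than a triple difference with fixed weights.

Fix $\alpha\in(0,1/2)$ and let $z$ be the $1-\alpha/2$ normal quantile. The infeasible GLS test has power $\pi_\alpha(\delta)=\P(|N(\delta,1)|>z)$ when $|\tau|=\delta\sigma(\Sigma)$. The best power that a feasible test can guarantee is
\[
\Pi(\delta)=\sup_{\phi}\ \inf\big\{\E_{\tau,\Sigma}\,\phi(Z):\ |\tau|\ge\delta\sigma(\Sigma)\big\}.
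\]
The supremum is over tests $\phi$, possibly randomized, with $\E_{0,\Sigma}\,\phi\le\alpha$ for every $\Sigma$.\footnote{Using $Y$ in place of $Z$ does not help. The extra data are the cells with some index equal to one, and their means are unrestricted. Averaging over a diffuse normal prior on these means, as in the proof of Lemma \ref{lem:lower}, gives a level-$\alpha$ test based on $Z$ with no smaller worst-case power.} The constant test shows that $\Pi(\delta)\ge\alpha$.

\section{Implications for Empirical Practices}\label{sec:practice}

\subsection{DDD setups with two categories}

It is common to merge all ineligible people into one category. This sets $b=1$, and by Theorem \ref{thm:main} it gives $\Pi(\delta)=\alpha$ for every $\delta$. Keeping the ineligible categories apart can remove the problem. With 50 states and 20 periods, condition \eqref{eq:D} first holds at $Q=4$.

The impossibility concerns precision relative to GLS. Conservative intervals can still exist. For instance, let $Z$ be a $2\times2$ matrix. Separability makes $|Z_{22}-\tau||Z_{11}|/|Z_{12}Z_{21}|$ a ratio of products of absolute standard normal variables, so it is bounded in probability uniformly in $\Sigma$. The resulting interval has the scale of the unadjusted shock, which can be arbitrarily larger than $\sigma(\Sigma)$.

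\subsection{DDD setups with at least three categories}

The smallest design satisfying \eqref{eq:D} has $S=Q=T=3$. There our procedure has a closed form:
\begin{equation}\label{eq:small}
\begin{aligned}
\hat\tau&=Z_{222}-\frac{Z_{211}Z_{122}+Z_{121}Z_{212}+Z_{112}Z_{221}}{Z_{111}}+\frac{2Z_{211}Z_{121}Z_{112}}{Z_{111}^2},\\
\hat s&=\frac{|d_1d_2d_3|^{1/2}}{Z_{111}^2},
\end{aligned}
\end{equation}
where
\[
d_1=Z_{111}Z_{122}-Z_{121}Z_{112},\quad d_2=Z_{111}Z_{212}-Z_{211}Z_{112},\quad d_3=Z_{111}Z_{221}-Z_{211}Z_{121}.
\]
The polynomial $Z_{111}^2\hat\tau$ is classical and has the form of a third cumulant. The ratio $(\hat\tau-\tau)/\hat s$ has the same law for every $\Sigma$, so its critical value can be simulated from eight independent normal variables.

Intervals from so little data will be wide, but the cost falls in larger designs. Take a complete array of 120 countries, 60 crops and 34 years, roughly the size of the third application in Ortiz-Villavicencio and Sant'Anna (2025). It has $a/(bc)\approx0.06$, and the limit in Theorem \ref{thm:price} is then about 3\% above the infeasible length.

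\section{The econometrics of DDD inference}\label{sec:theory}

\subsection{Estimation}\label{sec:est}

We first estimate the covariance factors, up to scale, from an untreated array $U$ of size $m_1\times m_2\times m_3$. Call the size \emph{admissible} if each $m_i$ is at least two and at most the product of the other two. For this construction only, label the modes so that $m_1\ge m_2\ge m_3=m$.

Suppose matrices $V_j$ and $V_k$ of orders $n_j$ and $n_k$ are available. To \emph{update mode $i$ to order $n_i\le n_jn_k$} is to set
\begin{equation}\label{eq:update}
V_i=U_{(i)}(V_j\otimes V_k)^{-1}U_{(i)}',
\end{equation}
where $U_{(i)}$ is the leading $n_1\times n_2\times n_3$ box of $U$, arranged as an $n_i\times n_jn_k$ matrix. This is the flip-flop step of Dutilleul (1999), applied to a box.

For a cube $A$ of side $m$, put $\rho_i(A)=mA_{(i)}A_{(i)}'/\|A\|^2$. Say that $A$ is \emph{$\epsilon$-balanced} if $\|\rho_i(A)-I\|_{\rm op}\le\epsilon$ for $i=1,2,3$. The construction has four steps.

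\begin{enumerate}
\item \emph{Seed.} For each mode $i$, let $A_1,A_2$ be the two slices of the leading $2\times2\times2$ box along that mode. Define a symmetric matrix $F$ by $\det(x_1A_1+x_2A_2)=x'Fx$. Write $F=CJC'$, with $C$ lower triangular with positive diagonal and $J$ diagonal with entries $\pm1$. Set $V_i=CC'$.
\item \emph{Grow to a cube.} For $n=2,\dots,m-1$, update modes $1,2,3$ in turn to order $n+1$.
\item \emph{Balance.} Let $C_i$ be the lower Cholesky factor of $V_i$, and let $A$ be the leading cube of side $m$ multiplied by $(C_1\otimes C_2\otimes C_3)^{-1}$. While $A$ is not $m^{-1/2}$-balanced, update the first offending mode to order $m$ and recompute $A$.
\item \emph{Extend.} Start from $n=m$. While $n<m_2$, replace $n$ by $\min\{\lceil\sqrt m\,\rceil n,\,m_2\}$ and update modes 1 and 2 in turn to order $n$. Finally, update mode 1 to order $m_1$.
\end{enumerate}

Lemma \ref{lem:equiv} shows that these steps are well defined and finite almost surely.

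We next estimate effects. Slice $Z$ along a mode in which only the last slice is treated. Let $y\in\R^N$ be that slice, and let the $p$ columns of $X$ be the other slices. Write $\E y=D\tau$, where $D$ is a known $N\times\ell$ matrix of rank $\ell$, and let the target be $\theta=w'\tau$ with $w\ne0$. Apply Steps 1--4 to the array of untreated slices, and let $V$ be the Kronecker product of the estimates for the two modes within a slice. Then run the weighted regression
\begin{equation}\label{eq:reg}
\mathrm{RSS}=\min_{\beta,\tau}\ (y-X\beta-D\tau)'V^{-1}(y-X\beta-D\tau).
\end{equation}
With $\nu=N-p-\ell$, the estimate and its usual standard error are
\[
\hat\theta=w'\hat\tau,\qquad \hat s^2=\frac{\mathrm{RSS}}{\nu}\,\min\{h'Vh:\ X'h=0,\ D'h=w\}.
\]

With one treated cell, we use \eqref{eq:small} if $a=b=c=2$. Otherwise we use \eqref{eq:reg}, slicing along a largest mode. In that case $\ell=w=1$ and $D=e_0$, the last coordinate vector of $\R^N$.

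\subsection{Finite-sample inference}

\begin{theorem}[Sharp threshold]\label{thm:main}
Let Assumptions PT and SG hold, with one treated cell.

(a) Suppose \eqref{eq:D} holds. Then $0<\hat s<\infty$ almost surely, and the joint law of
\[
\Big(\frac{\hat\tau-\tau}{\sigma(\Sigma)},\ \frac{\hat s}{\sigma(\Sigma)}\Big)
\]
depends only on $(a,b,c)$. Let $\cv$ be the $1-\alpha$ quantile of $|\hat\tau-\tau|/\hat s$. The interval $\hat\tau\pm\cv\,\hat s$ has coverage exactly $1-\alpha$ for every $(\tau,\Sigma)$, and $\Pi(\delta)\to1$ as $\delta\to\infty$.

(b) Suppose \eqref{eq:D} fails. Then $\Pi(\delta)=\alpha$ for every $\delta>0$. Moreover, every confidence set $\mathcal C(Z)$ with coverage at least $1-\alpha$ for all $(\tau,\Sigma)$ satisfies
\[
\sup_{\tau,\Sigma}\ \P_{\tau,\Sigma}\big(\operatorname{diam}\mathcal C\ge\delta\sigma(\Sigma)\big)\ge1-2\alpha\qquad\text{for every }\delta>0.
\]
\end{theorem}

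The critical value in part (a) is obtained by running the procedure on arrays of independent standard normal entries. No estimate of $\Sigma$ enters that simulation.

\begin{remark}
Coverage is exact for each $\Sigma$, so it remains exact if the three factors are random and Assumption SG holds conditionally on them. This covers multivariate $t$ shocks and stochastic volatility by state, category and period.
\end{remark}

\begin{remark}
No two modes can be merged. Suppose we assumed only $\Sigma=\Sigma_1\otimes\Sigma_{23}$, with $\Sigma_{23}$ unrestricted. This is model \eqref{eq:model} for an array of size $a\times bc\times1$, so part (b) applies. The same holds for the other two pairs of modes.
\end{remark}

\begin{remark}
Deleting or averaging levels within a mode preserves both assumptions. Thus Theorem \ref{thm:main} also covers a group-time effect $ATT(g,t)$ in a staggered design. Average the states first enabled at $g$ with fixed weights, keep each state not yet enabled at $t$, and keep periods $1,\dots,g-1,t$. If every mode then has at least three levels, \eqref{eq:D} either holds or can be restored by dropping untreated levels of the largest mode. The benchmark is GLS in the retained array.
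\end{remark}

\subsection{Asymptotic theory for one treated cell}

We call a sequence of array sizes \emph{large} if the smallest dimension tends to infinity and the largest is bounded by a fixed power of the smallest.

\begin{theorem}[The cost of unknown correlation]\label{thm:price}
Let Assumptions PT and SG hold, with one treated cell. Consider a large sequence of designs with
\[
\max\Big\{\frac a{bc},\frac b{ac},\frac c{ab}\Big\}\to\gamma\in[0,\infty].
\]
Then, for every $\delta>0$,
\[
\Pi(\delta)\to\pi_\alpha\Big(\delta\sqrt{\max\{1-\gamma,0\}}\Big).
\]
If $\gamma<1$, the exact test of Theorem \ref{thm:main}(a) attains this limit, and $\cv\,\hat s/\sigma(\Sigma)\to z/\sqrt{1-\gamma}$ in probability, uniformly in $(\tau,\Sigma)$.
\end{theorem}

The bound on power is proved with the two smaller covariance factors known. So, to first order, those two factors cost nothing to learn. The largest factor costs exactly the degrees of freedom used by its regression weights.

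\subsection{Staggered adoption and event-study parameters}\label{sec:stag}

Now let $\mathcal T$ be any set of $\ell$ state-period pairs, and slice along the category mode. Then $N=ac$ and $p=b-1$, and the columns of $D$ are the double differences of the indicators of the pairs in $\mathcal T$. The matrix $D$ has rank $\ell$ if, for example, state 1 is never enabled and no state is enabled in period 1. Group-time effects, event-study parameters and their averages, with fixed weights, all have the form $\theta=w'\tau$. Let $\sigma_\theta$ be the standard error of the infeasible GLS estimator of $\theta$.

For a positive definite matrix, let $\cond$ denote the ratio of its largest eigenvalue to its smallest. Let $\kappa=\cond(V)$, with $V$ computed from a standard normal array. Let $G_0,\dots,G_\nu$ be standard normal variables, independent of each other and of $\kappa$. Define $\overline{\cv}$ as the $1-\alpha$ quantile of
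\begin{equation}\label{eq:cvbar}
\frac{\sqrt\kappa\,\big(|G_0|+\sqrt{\kappa-1}\,|G_1|\big)}{\big(\nu^{-1}\sum_{j=1}^\nu G_j^2\big)^{1/2}}.
\end{equation}

\begin{theorem}[General adoption patterns]\label{thm:stag}
Let Assumptions PT and SG hold. Suppose that $D$ has rank $\ell$, that $(a,b-1,c)$ is admissible, and that $\nu=ac-\ell-b+1\ge1$.

(a) The interval $\hat\theta\pm\overline{\cv}\,\hat s$ has coverage at least $1-\alpha$ for every $(\tau,\Sigma)$, and $\hat s/\sigma_\theta$ is bounded in probability uniformly in $(\tau,\Sigma)$.

(b) Along a large sequence with $a/(bc)\to0$, $c/(ab)\to0$ and $b/(ac-\ell)\to0$, its coverage tends to $1-\alpha$ and $\overline{\cv}\,\hat s/\sigma_\theta\to z$ in probability. Both limits are uniform in $(\tau,\Sigma,w)$.
\end{theorem}

Theorem \ref{thm:stag} allows every cohort to consist of a single state. Its dimension conditions are sufficient, and we do not claim that they are necessary.

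\section{Concluding remarks}\label{sec:end}

With separable Gaussian shocks and one treated cell, a DDD design supports exact inference on the scale of infeasible GLS precisely when each differenced dimension is smaller than the product of the other two. This gives a reason to keep ineligible categories separate even when merging them is harmless for identification.

The results have limits. They require a complete array and treat cell outcomes as observed, so any sampling error in those outcomes must be negligible or be covered by Assumption SG. The procedure depends on the ordering of the untreated levels, which should be fixed in advance. We have not studied its finite-sample length numerically. We also leave open the exact cost of unknown correlation when the number of categories stays fixed while states and periods grow.

\appendix
\section{Proofs of Main Results}

Let $\mathcal L$ be the set of maps $L=L_1\otimes L_2\otimes L_3$ whose factors are lower triangular with positive diagonal. Every separable covariance equals $LL'$ for some $L\in\mathcal L$. A leading box of $LU$ is obtained by applying the leading blocks of the $L_i$ to the same box of $U$. We write $W$ for an array of independent standard normal entries, and $\propto$ for equality up to a positive scalar. We begin with five lemmas.

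\begin{lemma}[Equivariance]\label{lem:equiv}
For every admissible size, Steps 1--4 are well defined and terminate on an $\mathcal L$-invariant set of full Lebesgue measure. On that set,
\begin{equation}\label{eq:equiv}
V_i(LU)\propto L_iV_i(U)L_i'\qquad\text{for all }L\in\mathcal L\text{ and }i=1,2,3.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Seed.} Take mode 1, and let $L_i$ denote the leading $2\times2$ blocks. Replacing $U$ by $LU$ replaces $\sum_jx_jA_j$ by $L_2\big(\sum_j(L_1'x)_jA_j\big)L_3'$. Hence $F$ becomes $(\det L_2\det L_3)L_1FL_1'$. The factorization $F=CJC'$ exists and is unique when $F_{11}\det F\ne0$. This condition is $\mathcal L$-invariant. It is the nonvanishing of a polynomial that is nonzero at $A_1=I$, $A_2=\operatorname{diag}(1,-1)$, so it holds almost everywhere. By uniqueness, $C$ becomes a positive multiple of $L_1C$. This gives \eqref{eq:equiv} for the seed, and the other modes are symmetric.

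\emph{Updates.} If $V_j$ and $V_k$ satisfy \eqref{eq:equiv} for the relevant leading blocks, substitution in \eqref{eq:update} shows that $V_i$ does too. It is positive definite when $U_{(i)}$ has full row rank. This is an invariant condition, and it holds almost everywhere if $n_i\le n_jn_k$. That inequality holds in Step 2 because $n+1\le n^2$, and in Step 3 because $m\le m^2$. It holds in Step 4 because $2\le\lceil\sqrt m\,\rceil\le m$ and $m_1\le m_2m_3$.

\emph{Balancing.} By \eqref{eq:equiv}, replacing $U$ by $LU$ changes the whitened cube $A$ only by a scalar. So Step 3 makes the same decisions for $U$ and $LU$.

For termination we use the potential argument of tensor scaling (B\"urgisser et al., 2018). Let
\[
\Psi=\|A\|^2\prod_i(\det V_i)^{1/m}.
\]
If $V_i^+$ is the updated matrix, then $\|A\|^2$ equals $\tr(V_i^{-1}V_i^+)$ before the update and $m$ after it. The update therefore multiplies $\Psi$ by $(\det\rho_i(A))^{1/m}$. On the compact set
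\[
\{\rho\succeq0:\ \tr\rho=m,\ \|\rho-I\|_{\rm op}\ge m^{-1/2}\},
\]
the determinant is bounded away from one from below, by the strict arithmetic-geometric mean inequality. So an infinite run would drive $\Psi$ to zero.

Now $\Psi=\|BU^0\|^2$, where $U^0$ is the leading cube and $B=\bigotimes_i(\det C_i)^{1/m}C_i^{-1}$ has factors of determinant one. For $m\ge2$, the hyperdeterminant $\operatorname{Det}$ of an $m\times m\times m$ array is a nonzero homogeneous polynomial of some degree $d>0$, and it is invariant under such $B$ (Gelfand, Kapranov and Zelevinsky, 1994, Chapter 14, Section 1). Thus
\[
|\operatorname{Det}U^0|=|\operatorname{Det}BU^0|\le C_m\Psi^{d/2}
\]
for a constant $C_m$. Step 3 therefore terminates when $\operatorname{Det}U^0\ne0$. This condition is invariant and holds almost everywhere.
\end{proof}

The next lemma is deterministic. It says that a well-mixed balanced cube stays balanced only under maps whose factors are nearly multiples of orthogonal matrices.

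\begin{lemma}[Rigidity]\label{lem:rigid}
For each $C_0$ there are $\epsilon_0>0$ and $C_1<\infty$ with the following property. Let $1/m\le\epsilon\le\epsilon_0$, and let $A$ be a nonzero cube of side $m$ such that:
\begin{enumerate}
\item[(i)] $A$ is $\epsilon$-balanced;
\item[(ii)] $\langle A,u_1\otimes u_2\otimes u_3\rangle^2\le C_0\|A\|^2/m^2$ for all unit vectors $u_1,u_2,u_3$;
\item[(iii)] for all symmetric $0\preceq F_i\preceq I$,
\[
\Big|\frac{\langle A,(F_1\otimes F_2\otimes F_3)A\rangle}{\|A\|^2}-\prod_{i=1}^3\frac{\tr F_i}m\Big|\le\epsilon.
\]
\end{enumerate}
If $B_1,B_2,B_3$ are invertible and $(B_1\otimes B_2\otimes B_3)A$ is $\epsilon$-balanced, then $\cond(B_i'B_i)\le1+C_1\epsilon^{1/8}$ for each $i$.
\end{lemma}

\begin{proof}
All conditions are invariant under orthogonal maps in each mode. By singular value decomposition, we may take the $B_i$ diagonal, with squared entries $x_i$, $y_j$ and $z_k$. Define two probability distributions on triples of indices,
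\[
P_{ijk}=A_{ijk}^2/\|A\|^2,\qquad \tilde P_{ijk}=\lambda P_{ijk}x_iy_jz_k,
\]
where $\lambda$ is a normalizing constant. By balance, every one-dimensional marginal probability of either lies in $[(1-\epsilon)/m,(1+\epsilon)/m]$. Put $\eta=\epsilon^{1/4}$ and $\xi=\epsilon^{1/8}$. Constants in $O(\cdot)$ depend only on $C_0$.

\textsc{Step 1: most entries are nearly equal.} Let $I^+$ index the $\lceil\eta m\rceil\le2\eta m$ largest $x_i$, and let $I$ be its complement. Rescale $x$ so that $x\ge1$ on $I^+$ and $x\le1$ on $I$. Define $J^+,J,K^+,K$ and rescale $y$ and $z$ in the same way, adjusting $\lambda$. By (iii),
\[
1\ge\tilde P(I^+\times J^+\times K^+)\ge\lambda(\eta^3-\epsilon).
\]
Hence $\lambda\epsilon\le2\eta$.

Put $\bar y=m^{-1}\sum_Jy_j$ and $\bar z=m^{-1}\sum_Kz_k$, and take any $H\subseteq I$. Applying (iii) to the diagonal matrices with entries $x1_H$, $y1_J$ and $z1_K$ gives
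\[
\tilde P(H\times J\times K)=\frac{\lambda\bar y\bar z}m\sum_{i\in H}x_i+O(\eta).
\]
The marginals of $\tilde P$ show that the left side is $|H|/m+O(\eta)$. Choose $H$ first where $\lambda\bar y\bar zx_i>1$ and then where $\lambda\bar y\bar zx_i\le1$. This gives
\[
m^{-1}\sum_{i\in I}|\lambda\bar y\bar zx_i-1|=O(\eta).
\]
The same argument applies to $y$ and $z$.

By Markov's inequality, we can now rescale the three vectors again so that their entries lie in $[1-\xi,1+\xi]$ on sets $I_0,J_0,K_0$ whose complements have size $O(\xi m)$. Both $P$ and $\tilde P$ give $I_0\times J_0\times K_0$ mass $1-O(\xi)$. So the adjusted constant is $\lambda=1+O(\xi)$.

\textsc{Step 2: there are no outliers.} In (ii), take two coordinate vectors and optimize over the third vector. This shows that $\sum_kP_{ijk}$ and $\sum_jP_{ijk}$ are at most $C_0/m^2$. So for \emph{every} $i$,
\[
P(\{i\}\times J_0\times K_0)\ge(1-O(\xi))/m.
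\]
It follows that
\[
\frac{1+\epsilon}m\ \ge\ \sum_{j,k}\tilde P_{ijk}\ \ge\ \lambda x_i(1-\xi)^2\,\frac{1-O(\xi)}m.
\]
Thus $\max x\le1+O(\xi)$, and by symmetry the same holds for $y$ and $z$. In turn,
\[
\frac{1-\epsilon}m\ \le\ \sum_{j,k}\tilde P_{ijk}\ \le\ \lambda x_i(1+O(\xi))\,\frac{1+\epsilon}m,
\]
so $\min x\ge1-O(\xi)$. The same holds for $y$ and $z$.
\end{proof}

\begin{lemma}[Consistency]\label{lem:cons}
Along a large sequence of admissible sizes, $\cond V_i(W)\to1$ in probability for each mode $i$ with $m_i/(m_jm_k)\to0$.
\end{lemma}

\begin{proof}
We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013) in the following form. There is a universal $c_0>0$ such that, for $0\preceq M\preceq I$ with $\tr M\le n$ and for $0<t\le1$,
\begin{equation}\label{eq:HW}
\P(|W'MW-\tr M|>tn)\le2e^{-c_0t^2n}.
\end{equation}
Apply it to $\|W_{(i)}'u\|^2$ for each $u$ in a $1/4$-net of the unit sphere, of size at most $9^{n_i}$. This gives
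\begin{equation}\label{eq:wishart}
\|W_{(i)}W_{(i)}'/(n_jn_k)-I\|_{\rm op}\to0\text{ in probability whenever }n_i/(n_jn_k)\to0.
\end{equation}

We now check the conditions of Lemma \ref{lem:rigid} for the leading cube $W^0$ of side $m$. Equation \eqref{eq:wishart} gives $\|W^0\|^2/m^3\to1$, and it gives (i) for every fixed $\epsilon$, with probability tending to one.

For (ii), the supremum of $|\langle W^0,u_1\otimes u_2\otimes u_3\rangle|$ is at most twice its maximum over three $1/6$-nets, each of size at most $13^m$. Each term is standard normal. So the supremum is at most a universal constant times $\sqrt m$, with probability tending to one.

For (iii), the set $\{0\preceq F\preceq I\}$ has a $t$-net in operator norm of size at most $(3/t)^{m^2}$. Apply \eqref{eq:HW} with $n=m^3$ to all triples from this net. The total failure probability is at most $2(3/t)^{3m^2}e^{-c_0t^2m^3}$, which tends to zero. Passing from the net to all triples changes each of the two terms in (iii) by at most $3t$.

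Hence there is a sequence $\epsilon_m\to0$, with $\epsilon_m\ge m^{-1/2}$, for which (i)--(iii) hold with probability tending to one. Lemma \ref{lem:rigid}, with $B_i=C_i^{-1}$, shows that all three condition numbers tend to one at the end of Step 3.

Every later update satisfies
\[
\cond V_i\le\cond V_j\cdot\cond V_k\cdot\cond(W_{(i)}W_{(i)}').
\]
The loop in Step 4 has a bounded number of rounds, because $\log m_2=O(\log m)$. Each of its updates has $n_i/(n_jn_k)\le\lceil\sqrt m\,\rceil/m\to0$. By \eqref{eq:wishart}, the claim follows for the two smaller modes. The final update gives it for the largest mode when $m_1/(m_2m_3)\to0$.
\end{proof}

For the regression \eqref{eq:reg}, let $\Omega$ be the Kronecker product of the two true covariance factors within a slice.

\begin{lemma}[Weighted regression]\label{lem:reg}
Suppose the untreated array has admissible size and $\nu\ge1$. Put $\kappa=\cond(\Omega^{-1/2}V\Omega^{-1/2})$. Then $\kappa$ has the law of $\cond V(W)$, and
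\[
\frac{\hat\theta-\theta}{\sigma_\theta}=\sqrt R\,(G_0+\vartheta_1G_1),\qquad
\frac{\hat s}{\sigma_\theta}=\vartheta_2\sqrt R\,\Big(\frac1\nu\sum_{j=1}^\nu G_j^2\Big)^{1/2}.
\]
Here $0\le\vartheta_1\le\sqrt{\kappa-1}$ and $\kappa^{-1/2}\le\vartheta_2\le\kappa^{1/2}$. The vector $(G_0,\dots,G_\nu)$ is standard normal and independent of $(\kappa,R)$. The variable $R$ has the law of $1+\chi_p^2/\chi^2_{\nu+1}$, with independent chi-squares.
\end{lemma}

\begin{proof}
The claim about $\kappa$ follows from \eqref{eq:equiv}. Gaussian conditioning gives
\[
y=X\beta+D\tau+s\,\Omega^{1/2}u
\]
for some $\beta$ and $s>0$, with $u\sim N(0,I_N)$ independent of $X$. Also $\sigma_\theta^2=s^2w'(D'\Omega^{-1}D)^{-1}w$.

Premultiply the regression by $(s\,\Omega^{1/2})^{-1}$ and transform $V$ accordingly. We may then assume that $s=1$ and $\Omega=I$. Given $V$, only the column space of $X$ matters, so we may also take $X$ to have independent standard normal entries. Rescaling $V$ changes neither $\hat\theta$ nor $\hat s$, so assume $\kappa^{-1}I\preceq V\preceq I$.

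The matrix $[X,D]$ has full column rank almost surely. Let $M$ project onto the orthogonal complement of its columns, which has dimension $\nu$. On the affine space $\{h:X'h=0,\ D'h=w\}$, let $h_0$ minimize $\|h\|^2$ and let $h_1$ minimize $h'Vh$. Put $v_0=\|h_0\|^2$. Then $\hat\theta-\theta=h_1'u$ and
\[
v_0/\kappa\le\|h_1\|^2/\kappa\le h_1'Vh_1\le h_0'Vh_0\le v_0.
\]
We have $Mh_0=0$ and $M(h_1-h_0)=h_1-h_0$. Hence $\|h_1-h_0\|^2\le(\kappa-1)v_0$. Also,
\[
\|Mu\|^2\le\mathrm{RSS}\le\kappa\|Mu\|^2.
\]

Set $G_0=h_0'u/\sqrt{v_0}$. Let $G_1,\dots,G_\nu$ be the coordinates of $Mu$ in an orthonormal basis that is chosen from $X$ and whose first vector points along $h_1-h_0$, if that vector is nonzero. Given $X$, the $G_j$ are independent standard normal variables. Both formulas follow, with $R=v_0/\sigma_\theta^2$.

Finally, let $h_*=D(D'D)^{-1}w$, so that $\|h_*\|^2=\sigma_\theta^2$. Let $M_D$ project onto $\col(D)^\perp$. Minimizing over $h-h_*\in\col(D)^\perp$ gives
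\[
v_0=\|h_*\|^2+h_*'X(X'M_DX)^{-1}X'h_*.
\]
The vector $X'h_*$ is $N(0,\sigma_\theta^2I_p)$. It is independent of $X'M_DX$, which is standard Wishart with $N-\ell$ degrees of freedom. Hotelling's distribution gives $R-1\sim\chi_p^2/\chi^2_{N-\ell-p+1}$.
\end{proof}

The last lemma bounds power by the classical diffuse-prior argument. It holds for any labeling of the modes.

\begin{lemma}[Power bound]\label{lem:lower}
In model \eqref{eq:model}, if $a\ge bc$ then $\Pi(\delta)=\alpha$. If $2\le a<bc$, then for every $r>0$,
\[
\Pi(\delta)\le\pi_\alpha(\delta r)+\P(\varrho>r),\qquad\text{where }\varrho^2\sim\operatorname{Beta}\Big(\frac{bc-a+1}2,\frac{a-1}2\Big).
\]
\end{lemma}

\begin{proof}
Put $N=bc$ and $p=a-1$. Take $\Sigma_2=I$ and $\Sigma_3=I$, and let $\Sigma_1$ have Cholesky factor $\big(\begin{smallmatrix}I_p&0\\ \beta'&s\end{smallmatrix}\big)$. Slicing along mode 1 gives
\[
y=X\beta+\tau e_0+su,\qquad\sigma(\Sigma)=s,
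\]
where $X$ and $u$ have independent standard normal entries. Let $M$ project onto $\col(X)^\perp$, and put $\varrho=\|Me_0\|$. Fix a level-$\alpha$ test $\phi(X,y)$ with worst-case power $\Pi_\phi$.

\textsc{Step 1: removing $\beta$.} Draw $\beta=n\zeta$ with $\zeta\sim N(0,I_p)$. For $v\in\col(X)^\perp$, define $\phi_n(X,v)=\E_\zeta\,\phi(X,v+nX\zeta)$. Given $X$, the vector $X\zeta$ is a nondegenerate Gaussian on $\col(X)$. So shifting $nX\zeta$ by the fixed vector $(I-M)(\tau e_0+su)$ changes its law by $o(1)$ in total variation as $n\to\infty$. By dominated convergence, for each $(\tau,s)$,
\[
\E\phi(X,y)-\E\phi_n\big(X,M(\tau e_0+su)\big)\to0.
\]
The law of $(X,Mu)$ dominates every law of $(X,M(\tau e_0+su))$. Let $\psi$ be a weak-$*$ subsequential limit of $\phi_n$ with respect to it. Then $\psi$ is a test based on $(X,My)$. For every $s$, it has level $\alpha$ and power at least $\Pi_\phi$ at $\tau=\pm\delta s$.

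\textsc{Step 2: $a>bc$.} Here $M=0$ almost surely. So $\psi$ depends only on $X$, and $\Pi_\phi\le\alpha$.

\textsc{Step 3: $a=bc$.} Now $M$ has rank one, and $My$ reduces to a scalar $v$. Given $X$, it equals $sG$ under the null and $s(G\pm\delta\varrho)$ under the alternatives, with $G$ standard normal. Draw the sign fairly, and draw $\log s$ uniformly from $[-n,n]$.

Under either hypothesis, the sign of $v$ is then fair and independent of $|v|$. Also, $\log|v|$ is $\log s$ plus an independent variable whose law does not depend on $n$. So, given $X$, both laws of $\log|v|$ are within $o(1)$ of the uniform law on $[-n,n]$ in total variation. Dominated convergence gives $\Pi_\phi\le\alpha$.

\textsc{Step 4: $2\le a<bc$.} Take $s=1$, and let $\alpha(X)$ be the conditional size of $\psi$. By the Neyman--Pearson lemma, its conditional power against the equal mixture of $\tau=\pm\delta$ is at most $\pi_{\alpha(X)}(\delta\varrho)$. This function is increasing in its argument. As a Neyman--Pearson power envelope, it is also increasing and concave in the level. Splitting on $\{\varrho\le r\}$ and applying Jensen's inequality gives the bound. The law of $\varrho^2$ follows because $\col(X)$ is a uniformly distributed subspace of dimension $p$.
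\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
(a) Condition \eqref{eq:D} forces $a,b,c\ge2$. For $L\in\mathcal L$, let $\chi(L)$ be the product of the last diagonal entries of its three factors. Then $Le=\chi(L)e$, so $\sigma(LL')=\chi(L)$. We show that
\begin{equation}\label{eq:two}
(\hat\tau,\hat s)(LZ)=\chi(L)\,(\hat\tau,\hat s)(Z),\qquad(\hat\tau,\hat s)(Z+te)=(\hat\tau(Z)+t,\ \hat s(Z)).
\end{equation}
The second identity is immediate for both estimators, since $V$ and $d_1,d_2,d_3$ do not use the treated entry.

Suppose first that $a=b=c=2$. The formulas \eqref{eq:small} are symmetric in the modes, so it suffices to check three operations along mode 1. Scaling the first slice by a positive number changes neither statistic. Scaling the second slice by a positive number scales both by that number. Finally, $d_1$ does not involve the second slice, while $\hat\tau$, $d_2$ and $d_3$ are linear in it and vanish when it equals the first slice. So adding a multiple of the first slice to the second changes nothing. These operations generate the triangular matrices, which proves \eqref{eq:two}. Clearly $0<\hat s<\infty$ almost surely.

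Otherwise, relabel the modes so that $a\ge3$ is largest. The size $(a-1,b,c)$ is admissible, because $a-1\le bc$ and $\max\{b,c\}\le a\le2(a-1)$. Also $\nu=bc-a\ge1$. So $[X,e_0,y]$ has full column rank almost surely, and $0<\hat s<\infty$.

Put $B=L_2\otimes L_3$, and write $Be_0=\chi_0e_0$. Under $L$, Lemma \ref{lem:equiv} gives
\[
X\mapsto BX\Gamma,\qquad y\mapsto B(\chi_1y+X\mu),\qquad V\mapsto\lambda BVB',
\]
for some invertible $\Gamma$, vector $\mu$ and $\lambda>0$, where $\chi_0\chi_1=\chi(L)$. Substitute these in \eqref{eq:reg}. Then $\hat\tau$ is multiplied by $\chi_0\chi_1$, and $\mathrm{RSS}$ by $\chi_1^2/\lambda$. The minimum of $h'Vh$ is multiplied by $\lambda\chi_0^2$. This proves \eqref{eq:two}.

Now write $Z=\tau e+LW$. By \eqref{eq:two},
\[
\hat\tau-\tau=\sigma(\Sigma)\,\hat\tau(W),\qquad\hat s=\sigma(\Sigma)\,\hat s(W).
\]
The entry $W_{abc}$ enters $\hat\tau(W)$ additively and does not enter $\hat s(W)$. So their ratio has a continuous law, and coverage is exact. When $|\tau|\ge\delta\sigma(\Sigma)$, the interval excludes zero with probability at least $\P(|\hat\tau(W)|+\cv\,\hat s(W)<\delta)$. This tends to one as $\delta\to\infty$.

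(b) After relabeling, $a\ge bc$, so Lemma \ref{lem:lower} gives $\Pi(\delta)=\alpha$. Apply this to the test $1\{0\notin\mathcal C\}$. For each $\epsilon>0$, there is a parameter with $|\tau|\ge\delta\sigma(\Sigma)$ at which $\P(0\notin\mathcal C)\le\alpha+\epsilon$. At that parameter, $\mathcal C$ contains both $0$ and $\tau$ with probability at least $1-2\alpha-\epsilon$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:price}}
\begin{proof}
Label the modes so that $a$ is largest. Then $a/(bc)\to\gamma$. Along designs with $a<bc$, the Beta variable in Lemma \ref{lem:lower} has mean $1-(a-1)/(bc)$ and variance $O(1/(bc))$. Along the other designs, $\Pi(\delta)=\alpha$. So the stated limit is an upper bound for $\limsup\Pi(\delta)$. Since $\Pi(\delta)\ge\alpha$, this settles the case $\gamma\ge1$.

Let $\gamma<1$. Then \eqref{eq:D} holds eventually. Both $b/((a-1)c)$ and $c/((a-1)b)$ tend to zero, so Lemma \ref{lem:cons} gives $\kappa\to1$ in probability. With $p=a-1$ and $\nu=bc-a\to\infty$, we also have $R\to1/(1-\gamma)$ in probability. Lemma \ref{lem:reg} yields
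\[
\frac{\hat\tau-\tau}{\sigma(\Sigma)}\overset{d}{\to}N\Big(0,\frac1{1-\gamma}\Big),\qquad\frac{\hat s}{\sigma(\Sigma)}\overset{p}{\to}\frac1{\sqrt{1-\gamma}}.
\]
Hence $\cv\to z$. These laws do not depend on $(\tau,\Sigma)$, and distribution functions converge uniformly to a continuous limit. So the power of the exact test equals
\[
\pi_\alpha\big(\sqrt{1-\gamma}\,|\tau|/\sigma(\Sigma)\big)+o(1)
\]
uniformly in $(\tau,\Sigma)$. Taking the infimum over $|\tau|\ge\delta\sigma(\Sigma)$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:stag}}
\begin{proof}
(a) By Lemma \ref{lem:reg}, the ratio $|\hat\theta-\theta|/\hat s$ is bounded above by a variable with the law of \eqref{eq:cvbar}. This gives the coverage claim. The same lemma gives
\[
\hat s^2/\sigma_\theta^2\le\kappa\cdot R\cdot\nu^{-1}\sum_{j=1}^\nu G_j^2.
\]
Each of the three factors is finite almost surely and has a law free of $(\tau,\Sigma,w)$.

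(b) Lemma \ref{lem:cons}, applied to the size $(a,b-1,c)$, gives $\kappa\to1$ in probability. The condition $b/(ac-\ell)\to0$ gives $\nu\to\infty$ and $p/\nu\to0$, so $R\to1$ in probability. Hence \eqref{eq:cvbar} converges in law to $|N(0,1)|$, and $\overline{\cv}\to z$. By Lemma \ref{lem:reg},
\[
(\hat\theta-\theta)/\sigma_\theta=G_0+o_p(1),\qquad\hat s/\sigma_\theta=1+o_p(1).
\]
The remainders are controlled by $\kappa$, $R$ and the $G_j$, whose laws are free of $(\tau,\Sigma,w)$. So both statements are uniform.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alvarez, L., B. Ferman and K. W\"uthrich (2025). Inference with few treated units. arXiv:2504.19841.
\item Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens and S. Wager (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111.
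\item Bertrand, M., E. Duflo and S. Mullainathan (2004). How much should we trust differences-in-differences estimates? \emph{Quarterly Journal of Economics} 119.
\item B\"urgisser, P., A. Garg, R. Oliveira, M. Walter and A. Wigderson (2018). Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. \emph{Innovations in Theoretical Computer Science}.
\item Chernozhukov, V., K. W\"uthrich and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{Journal of the American Statistical Association} 116.
\item Conley, T. and C. Taber (2011). Inference with ``difference in differences'' with a small number of policy changes. \emph{Review of Economics and Statistics} 93.
\item Derksen, H., V. Makam and M. Walter (2022). Maximum likelihood estimation for tensor normal models via castling transforms. \emph{Forum of Mathematics, Sigma} 10.
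\item Donald, S. and K. Lang (2007). Inference with difference-in-differences and other panel data. \emph{Review of Economics and Statistics} 89.
\item Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. \emph{Journal of Statistical Computation and Simulation} 64.
\item Ferman, B. and C. Pinto (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. \emph{Review of Economics and Statistics} 101.
\item Franks, C., R. Oliveira, A. Ramachandran and M. Walter (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
\item Gelfand, I., M. Kapranov and A. Zelevinsky (1994). \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser.
\item Gerard, D. and P. Hoff (2015). Equivariant minimax dominators of the MLE in the array normal model. \emph{Journal of Multivariate Analysis} 137.
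\item Guo, W., P. Toulis and Y. Wang (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.
\item He, H. and G. Cheng (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
\item Hornstein, M., R. Fan, K. Shedden and S. Zhou (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{Journal of the American Statistical Association} 114.
\item Hsieh, M. H. (2026). Stacked triple differences. arXiv:2604.22982.
\item James, W. and C. Stein (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium}.
\item Liu, Y. (2026). Matched triple-differences: A framework for covariate adjustment. arXiv:2610.04223.
\item Olden, A. and J. M{\o}en (2022). The triple difference estimator. \emph{Econometrics Journal} 25.
\item Ortiz-Villavicencio, M. and P. H. C. Sant'Anna (2025). Better understanding triple differences estimators. arXiv:2505.09942.
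\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.
\item Zhuang, C. C. (2024). A way to synthetic triple difference. arXiv:2409.12353.
\end{list}

\end{document}
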